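\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{The hardness of explainable clustering without the PCP theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laber proved that explainable clustering is hard to approximate within some constant factor for the $k$-means, $k$-medians and $k$-centers cost functions. We derive all three results from one short reduction, which relies only on the NP-hardness of exact vertex cover. The earlier proofs for $k$-means and $k$-medians depend on the PCP theorem. We also shorten the proof that the spacing can be maximized in polynomial time, and we adapt the reduction to obtain $\Omega(k)$-hardness for $k$-means.
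\end{abstract}

\section{Introduction}

A clustering is easy to inspect when each group is described by a few conditions such as {\tt Age > 30} AND {\tt Height <= 170}. Dasgupta et al.\ \cite{DFMR} formalized this by requiring the groups to be the leaves of an axis-aligned decision tree.

The main result of Laber \cite{Laber} concerns the cost of the best such clustering. For each of $k$-means, $k$-medians and $k$-centers, there is an $\epsilon>0$ such that a polynomial time $(1+\epsilon)$-approximation would imply $P=NP$. For the first two cost functions, the proofs that we know start from a covering problem that is already hard to approximate and carry its gap over to clustering. Here we show that the tree constraint creates a gap by itself: a single uncovered edge can be made to nearly double the cost.

\subsection{Problem definition}

The input is a finite set ${\cal X}\subset\mathbb{R}^d$ and an integer $k\ge2$. A \emph{cut} is a pair $(c,\theta)\in[d]\times\mathbb{R}$, and a point $x$ \emph{passes} it if $x_c\le\theta$. Every internal node of a decision tree holds a cut. It sends the points that pass the cut to one child and the remaining points to the other. An \emph{explainable clustering} is the partition of ${\cal X}$ given by a decision tree with $k$ leaves.

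Each group receives a representative, chosen freely in $\mathbb{R}^d$. Writing $\mu(x)$ for the representative of the group of $x$, the $k$-means, $k$-medians and $k$-centers costs are, respectively,
$$\sum_{x\in{\cal X}}\|x-\mu(x)\|_2^2,\qquad \sum_{x\in{\cal X}}\|x-\mu(x)\|_1,\qquad \max_{x\in{\cal X}}\|x-\mu(x)\|_2 .$$
In the two sums, we say that $x$ \emph{pays} its own term. These three costs are to be minimized. The \emph{spacing}, which is to be maximized, is the smallest distance between points of different groups, under a given distance function.

\subsection{Our contributions}

Section \ref{sec:hard} proves Laber's hardness result, with the explicit factors $2-\epsilon$ for $k$-means and $k$-medians and $\sqrt2-\epsilon$ for $k$-centers. One construction and one lemma about a root-to-leaf path serve all three cost functions. The proof uses no inapproximability theorem, no special class of graphs and no analysis of the shapes that a cluster can take.

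The other two sections are not needed for that proof. Section \ref{sec:spacing} gives a short analysis of Laber's algorithm for the spacing, so that every theorem of \cite{Laber} is covered. Section \ref{sec:linear} modifies our construction to raise the factor for $k$-means to $\Omega(k)$.

\subsection{Related work}

Bandyapadhyay et al.\ \cite{BFG} proved, by a reduction from hitting set, that explainable $k$-means and $k$-medians are NP-hard to solve exactly. Laber \cite{Laber} reduces from the gap version of vertex cover in triangle-free graphs of bounded degree, whose hardness rests on the PCP theorem. His proof for $k$-means also invokes the analysis of Awasthi et al.\ \cite{ACKS} (see \cite{LSW} for a simplified version), and his proof for $k$-medians examines small subgraphs case by case. His argument for $k$-centers is already short and does not really need the gap. There, our gain is only that the common construction applies and that the graph is arbitrary.

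The closest work is that of Gupta et al.\ \cite{GPSY}. They give a direct reduction from hitting set that yields the factor $(1/2-o(1))\ln k$ for $k$-means and $k$-medians. For $k$-medians this is larger than our factor. Their gap is imported from Feige's theorem on set cover \cite{Feige}, which builds on the PCP theorem and parallel repetition. They also give a randomized $O(k\ln\ln k)$-approximation for $k$-means and conjecture that there is no $\Omega(k)$ hardness result. Section \ref{sec:linear} provides such a result.

We borrow several ingredients. Encoding edges by indicator vectors comes from \cite{ACKS}, and turning a cover into a chain of cuts comes from \cite{BFG,Laber}. Placing many points at each intended center, so that the cuts on the path to the origin must form a hitting set, is the mechanism of \cite{GPSY}; the construction in \cite{BFG} is similar. Surrounding a center by points at unit distance, our \emph{guards}, is how \cite{DFMR} shows that explainable clusterings can cost more than unrestricted ones. Section \ref{sec:linear} uses a variant of the modular point set of Gamlath et al.\ \cite{GJPS}. What we add is to put the graph and the guards in separate coordinates, at very different scales. The graph then adds almost nothing to the cost, but it decides whether the tree can avoid an expensive mistake.

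\section{Hardness of the $k$-means, $k$-medians and $k$-centers cost functions}
\label{sec:hard}

\subsection{Background}

The only outside result used in this section is the following.

\begin{fact}[Karp \cite{Karp}]
\label{fact:vc}
Given a graph $G=([n],E)$ and an integer $1\le t\le n$, it is NP-hard to decide whether $G$ has a vertex cover of size $t$.
\end{fact}

Adding isolated vertices, we may assume that $n$ exceeds any given constant. Let $k=t+1$ and $\delta=n^{-4}$, and let $h\ge0$ be an integer constant to be chosen later. Let $R$ be the set of the $\delta^{-3}$ multiples of $\delta^7$ in $[0,\delta^4)$. Its only purpose is to provide many distinct but almost identical copies of a point.

Our points lie in $\mathbb{R}^n\times\mathbb{R}^n$, and we call the two factors the first and the second \emph{block}. Write $u_j$ for the $j$th unit vector and $\one$ for the all-ones vector. The set ${\cal X}$ consists of
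\begin{align*}
\text{the \emph{anchors}}\quad A_0&=\{(s\one;\ \zero):s\in R\},\\
A_i&=\{((i\delta+s)\one;\ \one+hu_i):s\in R\} &&(i\in[t]),\\
\text{the \emph{guards}}\quad g_j&=(\delta\one;\ \one-u_j) &&(j\in[n]),\\
\text{the \emph{edge points}}\quad y_{vw}&=(t\delta(u_v+u_w);\ \one) &&(vw\in E).
\end{align*}
It can be built in polynomial time. The set $A_0$ is far from all other points, so a good tree should give it a leaf of its own. A vertex cover makes this possible.

\begin{prop}
\label{prop:yes}
If $G$ has a vertex cover of size $t$, then there is an explainable clustering $(C_0,\dots,C_t)$ in which $C_0=A_0$, $A_i\subseteq C_i$ for all $i$, and the guards lie in $C_1$. For the representatives
$$\mu_0=(\zero;\zero),\qquad \mu_i=(i\delta\one;\ \one+\tfrac h2u_i)\quad(i\in[t]),$$
the first block contributes at most $2$ to $\sum_x\|x-\mu(x)\|_1$.
\end{prop}

\begin{proof}
Let $\{v_1,\dots,v_t\}$ be the cover. For $i=t,\dots,1$, in this order, split off as $C_i$ the remaining points whose coordinate $v_i$ in the first block exceeds $(i-\frac12)\delta$. Then $A_i$ leaves at step $i$, the guards leave at step $1$, and every edge point leaves at some step. What remains is $C_0=A_0$.

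In the first block the guards contribute $0$, the anchors contribute at most $(t+1)\delta^{-3}\cdot n\delta^4\le1$, and the edge points contribute at most $|E|\cdot nt\delta\le1$.
\end{proof}

Without a vertex cover, a tree that separates the anchors must make a mistake.

\begin{lemma}
\label{lem:no}
Suppose that $G$ has no vertex cover of size $t$. If a decision tree with $t+1$ leaves sends anchors $a_0\in A_0,\dots,a_t\in A_t$ to distinct leaves, then the leaf of $a_0$ contains a guard or an edge point.
\end{lemma}

\begin{proof}
Coordinatewise, we have $\zero\le a_0\le g_j\le a_i$ for all $j\in[n]$ and $i\in[t]$. Every leaf contains one of $a_0,\dots,a_t$, so every cut is passed by one of them, and hence by $a_0$. Thus the leaf of $a_0$ consists of the points that pass all cuts on its path. There are at most $t$ such cuts, and their thresholds are nonnegative.

The last of these cuts separates $a_0$ from some $a_i$ that has passed all the earlier ones. There are two cases.

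\medskip\noindent
Case 1) The last cut uses coordinate $j$ of the second block. The guard $g_j$ passes it, being $0$ there. It passes the earlier cuts because $g_j\le a_i$.

\medskip\noindent
Case 2) The last cut uses the first block. Then $a_i$ passes all cuts of the path that use the second block. So does every edge point, because $\one\le\one+hu_i$. The cuts that use the first block involve at most $t$ vertices, so some edge $vw$ avoids all of these vertices. The point $y_{vw}$ is $0$ in the corresponding coordinates, and it passes these cuts too.
\end{proof}

\subsection{Hardness of the $k$-means and $k$-medians cost functions}

\begin{thm}
\label{thm:sum}
Unless $P=NP$, for every $\epsilon>0$, neither explainable $k$-means nor explainable $k$-medians has a polynomial time $(2-\epsilon)$-approximation.
\end{thm}

\begin{proof}
Take $h=0$. The argument is the same for both cost functions.

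Suppose that $G$ has a vertex cover of size $t$, and use Proposition \ref{prop:yes}. In the second block each guard pays $1$ and all other points pay $0$, so the $k$-medians cost is at most $n+2$. The $k$-means cost is no larger, since all coordinates lie in $[0,1]$.

Now suppose that there is no such cover, and consider an explainable clustering of cost at most $2n$. By averaging, each $A_i$ contains a point $a_i$ that pays at most $2n\delta^3\le(\delta/3)^2$. This point is within $\delta/3$ of its representative in every coordinate. The first coordinates of $a_0,\dots,a_t$ differ pairwise by at least $\delta-\delta^4>2\delta/3$, so these points lie in distinct leaves, one in each.

Consequently, a point in the leaf of $a_i$ pays at least $(1-\delta/3)^2\ge1-\delta$ for each coordinate of the second block in which it differs from $a_i$. The point given by Lemma \ref{lem:no} differs from $a_0$ in at least $n-1$ such coordinates. Besides this point there are at least $n-1$ guards, and each of them differs from every anchor in at least one such coordinate. The cost is therefore at least $(2n-2)(1-\delta)\ge2n-3$.

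So the optimum is at most $n+2$ if the cover exists and at least $2n-3$ otherwise. For large $n$, a $(2-\epsilon)$-approximation tells these cases apart and solves the problem of Fact \ref{fact:vc}.
\end{proof}

\subsection{Hardness of the $k$-centers cost function}

\begin{thm}
\label{thm:centers}
Unless $P=NP$, for every $\epsilon>0$, explainable $k$-centers has no polynomial time $(\sqrt2-\epsilon)$-approximation.\footnote{The theorem in \cite{Laber} names no constant. Its proof gives the gap $\sqrt{3/2}$: a star with three edges has radius $\sqrt{2/3}$, which is printed there as $\sqrt{1/3}$.}
\end{thm}

\begin{proof}
Take $h$ large and $n>2h^2$. If $G$ has a vertex cover of size $t$, the clustering of Proposition \ref{prop:yes} has cost at most $h/2+3$. Indeed, each point is within $2$ of its representative in the first block and within $h/2+1$ in the second.

Otherwise, fix any anchors $a_i\in A_i$. By Lemma \ref{lem:no}, every explainable clustering has a group that contains either two of $a_1,\dots,a_t$, or $a_0$ and a point outside $A_0$. In the first case the two points are at distance at least $\sqrt2h$, and in the second at least $\sqrt{n-1}\ge\sqrt2h$. Hence the cost is at least $h/\sqrt2$. The ratio of this bound to $h/2+3$ tends to $\sqrt2$ as $h$ grows, and Fact \ref{fact:vc} completes the proof.
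\end{proof}

\section{A polynomial time algorithm for the spacing}
\label{sec:spacing}

Laber's algorithm starts with the single group ${\cal X}$, where $|{\cal X}|\ge k$, and performs $k-1$ steps. Each step uses a cut to split one group into two nonempty parts, choosing the group and the cut that leave the largest spacing. A step has fewer than $d|{\cal X}|$ splits to compare, so the running time is polynomial.

As in \cite{Laber}, we borrow a cut from a competing tree. The proof becomes shorter if this tree is fixed once, instead of changing at every step.

\begin{thm}[Laber \cite{Laber}]
The algorithm attains the maximum spacing among the partitions into at least $k$ nonempty groups that decision trees induce.
\end{thm}

\begin{proof}
Let a tree $T$ induce such a partition, with spacing $\sigma$. We show that the spacing of the algorithm's partition, initially $+\infty$, never falls below $\sigma$. While this partition has fewer than $k$ groups, one of them, say $C$, meets two leaves of $T$. The cut at the deepest node of $T$ reached by all of $C$ splits $C$ into two nonempty parts. Points of different parts lie in different leaves of $T$, so their distance is at least $\sigma$. This split keeps the spacing at least $\sigma$, and hence so does the greedy choice.
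\end{proof}

The steps do not depend on $k$, so every intermediate partition is also optimal for its number of groups.

\section{A linear gap for the $k$-means cost function}
\label{sec:linear}

In Theorem \ref{thm:sum} the anchors occupy only two positions in the second block, $\zero$ and $\one$. With more positions, the forced mistake becomes much more expensive.

\begin{thm}
\label{thm:linear}
Unless $P=NP$, no polynomial time algorithm approximates explainable $k$-means within $k/25$ for all sufficiently large $k$.
\end{thm}

\begin{proof}
Keep $G$, $t$, $\delta$ and $R$ as in Section \ref{sec:hard}, with $n$ large. By Bertrand's postulate there is a prime $p$ with $n<p\le2n$. Put $q=p-1$ and $k=q+t<2p$. For $0\le i\le q$, define the \emph{site} $z_i\in\mathbb{Z}^q$ by $(z_i)_j=ij\bmod p$. In each coordinate the sites take all the values $0,\dots,q$. The coordinates of the difference of two distinct sites run through all nonzero residues modulo $p$, so the squared distance between the two sites is at least
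$$\sum_{r=1}^{p-1}\min\{r,p-r\}^2=\frac{p^3-p}{12}.$$
Set $z_i=z_q$ for $q<i<k$. The instance, in $\mathbb{R}^n\times\mathbb{R}^q$, consists of
\begin{align*}
A_i&=\{((i\delta+s)\one;\ z_i):s\in R\} &&(0\le i<k),\\
g_{ij}&=(i\delta\one;\ z_i-u_j) &&(i,j\in[q]),\\
y_{vw}&=(k\delta(u_v+u_w);\ z_q) &&(vw\in E).
\end{align*}
We say that these points \emph{belong} to the sites $z_i$, $z_i$ and $z_q$, respectively.

Suppose that $G$ has a vertex cover of size $t$. Split off $C_{k-1},\dots,C_1$ with the thresholds of Proposition \ref{prop:yes}, using the vertices of the cover in the first $t$ cuts and any vertex afterwards. Let $C_0$ be the rest. All points of $C_i$ belong to $z_i$. With the representatives $(i\delta\one;z_i)$, the guards pay $q^2$ in total and the other points pay $o(1)$ in total. The cost is at most $p^2$.

Now suppose that there is no such cover, and consider an explainable clustering of cost at most $p^3$. Since $p^3\delta^3\le(\delta/3)^2$, averaging again gives anchors $a_i\in A_i$ within distance $\delta/3$ of their representatives, one in each leaf. We claim that some point shares its leaf with an $a_i$ that belongs to another site.

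Let $\nu$ be the deepest node reached by all of $a_0,\dots,a_q$. Each cut above $\nu$ separates these points from a new $a_i$ with $i>q$, so there are at most $t-1$ such cuts. This $a_i$ equals $a_q$ in the second block and exceeds it in the first. Hence each cut above $\nu$ uses the first block and is passed by $a_q$. It follows that their thresholds are nonnegative and that all guards reach $\nu$. Let $\theta$ be the threshold at $\nu$. As the cut at $\nu$ separates two of $a_0,\dots,a_q$, we have $0\le\theta<q$.

\medskip\noindent
Case 1) The cut at $\nu$ uses coordinate $j$ of the second block. Choose $i\in[q]$ with $(z_i)_j=\lfloor\theta\rfloor+1$. The guard $g_{ij}$ passes the cut, and no anchor of its site does.

\medskip\noindent
Case 2) The cut at $\nu$ uses the first block. Then $a_q$ does not pass it, and neither does any $a_i$ with $i>q$. The cuts at and above $\nu$ involve at most $t$ vertices, so some edge $vw$ avoids these vertices. The point $y_{vw}$ reaches $\nu$ and passes its cut.

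\medskip
This proves the claim. The point found is at distance at least $\sqrt{(p^3-p)/12}-2$ from its representative. So the optimum is at least $(1-o(1))p^3/12$, which exceeds $(k/25)p^2$ for large $n$. Fact \ref{fact:vc} completes the proof.
\end{proof}

\section{Conclusions}

Explainable $k$-means, $k$-medians and $k$-centers are hard to approximate for an elementary reason. A decision tree can use coordinates that are too small to affect the cost, and it is NP-hard to decide whether they let it avoid one expensive mistake.

For $k$-means, Theorem \ref{thm:linear} is within a factor $O(\ln\ln k)$ of the guarantee of \cite{GPSY}. For $k$-medians our argument gives only a constant. We leave open whether the logarithmic hardness of \cite{GPSY} can also be proved without the PCP theorem.

\end{document}
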